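\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\BLN}{\mathcal{BLN}_{\sigma}}
\newcommand{\tils}{\tilde{\sigma}}
\newcommand{\hats}{\hat{\sigma}}
\newcommand{\Lclass}{L^2_{\mathrm{class}}}
\newcommand{\Lspec}{L^2_{\mathrm{spec}}}

\title{A Short Proof of Universal Approximation\\
for Gauge Equivariant Bilinear Networks}
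\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gauge equivariant bilinear networks turn a Wilson loop into a gauge invariant
number by multiplying matrices and rescaling them with functions of their
traces. Huang et al.\ gave a universal approximation theorem for these models:
they can approximate every square integrable class function on the gauge group.
Here, we give a short and elementary proof. The activation is exactly affine in
anti-Hermitian directions, so features can be carried through it without error.
At large scale, it produces absolute values, and hence minima. An explicit
minimum of finitely many cones then approximates the target. The argument uses
neither the classical universal approximation theorem nor the
Stone--Weierstrass theorem. It determines the closure of the model class for
every compact group of unitary matrices and gives uniform convergence for
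continuous targets. We also identify two hypotheses which the original
statement needs but omits.
\end{abstract}

\section{Introduction}

Many quantities in physics are unchanged by gauge transformations, which act
with a separate group element at each point of space. A neural network can be
made to respect this symmetry by restricting the operations in its layers. This
raises the question of whether enough operations remain to express the
quantities of interest.

Huang, Balabanov, Linander, Granath, Persson and Gerken~\cite{huang} address
this question for GEBLNet, the model with which they learn Chern numbers of
topological insulators. At each lattice site, the model receives a Wilson loop
$g$ in a compact gauge group $G$, and the target is a class function of $g$,
such as $\im\log\det g$ on $\Un(N)$. Their main
theorem~\cite[Theorems~1 and~7]{huang} states that, for a bounded
non-decreasing activation function, the outputs of GEBLNet are dense in the
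square integrable class functions.

The difficulty is that every activation multiplies a feature by a factor which
depends on the input. The proof in~\cite{huang} therefore expands the features
in powers of $g$ with input-dependent coefficients. It drives the activations
into saturation, constructs a basis from convolution squares of Vandermonde
vectors, and propagates error estimates through the layers to show that the
coefficients can be made almost constant. It then appeals to the universal
approximation theorem for one-hidden-layer networks and to the Peter--Weyl
theorem.

We avoid this analysis by observing that the factor depends only on the real
part of a trace, which vanishes on anti-Hermitian matrices. Since these span
all matrices over $\Cb$, the effect of an activation can be undone exactly.
After that, only Newton's identities, compactness and Lusin's theorem are
needed.

Read literally, the statement in~\cite{huang} is false in two situations. The
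activation function may be constant, or the matrices representing $G$ may not
distinguish its conjugacy classes by their eigenvalues, as happens for
$\mathrm{SO}(2)\subset\Un(2)$. For non-constant activation functions, we prove
the statement in every case in which it is true.

This paper contributes the following:
\begin{itemize}
\item We prove the universal approximation theorem from two short lemmas and
one explicit formula. As in~\cite{huang}, the activation function need not be
continuous.
\item We determine the closure of the model class for every compact group
$G\subset\Un(N)$. It contains all square integrable class functions for
$\Un(N)$, for $\mathrm{SU}(N)$, and for every compact Lie group in a suitable
faithful representation.
\item We show that the same lemmas recover the logarithmic depth of the
original construction and extend to the ReLU activation, which is used in the
experiments of~\cite{huang} but is not covered by the theorem there.
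\end{itemize}

\section{Literature Review}

The bilinear, activation and trace layers considered here are due to Favoni,
Ipp, M\"uller and Schuh~\cite{favoni}, who argued for the universality of their
lattice networks by generating arbitrary Wilson loops. The closest work to ours
is~\cite{huang}, and we know of no other proof of its theorem. From it we keep
the idea of producing powers of $g$ with bilinear layers and recovering the
eigenvalues from their traces by Newton's identities. A conference version
appeared as~\cite{huangconf}; our comparisons and theorem numbers refer to the
arXiv text of February 2025. The failure of traces to determine conjugacy
classes in $\mathrm{SO}(2)$ is classical, and is pointed out in a machine
learning context in~\cite{sarkar}.

Approximation by families which are closed under maxima and minima goes back to
Kakutani and Stone, see~\cite{stone}. The minimum of cones which we use is a
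finite version of McShane's extension formula~\cite{mcshane}. Closure under
maxima and minima is also an established route to universality of neural
networks, notably under Lipschitz constraints~\cite{anil,murari}. Likewise, it
is a familiar device for ReLU networks to shift a signal into a region where
the activation is affine, see e.g.~\cite[Lemma~11]{goujon}. What we add is that
the gauge equivariant activation has exactly affine directions for \emph{every}
choice of activation function, which makes these methods available for GEBLNet.

\section{Network Architecture}
\label{sec:architecture}

Throughout, $G$ is a compact Lie group, given as a closed subgroup of $\Un(N)$
and equipped with its Haar probability measure. We use the model class
of~\cite[Appendix~C]{huang}, which describes the output at one lattice site and
has no normalization layers. The input channels are $(I,g,g^\dagger)$, and
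widths and depth are unrestricted.

\subsection{Layers}

\paragraph{GEBL (bilinear layer)}
The channels $W^\mu\in\Cb^{N\times N}$ are mapped to
$W'^\gamma=\sum_{\mu,\nu}\alpha_{\gamma\mu\nu}W^\mu W^\nu$, with complex
weights $\alpha_{\gamma\mu\nu}$.

\paragraph{GEAct (activation layer)}
For $\sigma=\tils\circ\re$ with $\tils:\Rb\to\Rb$, each channel $W$ is replaced
by
\begin{equation}
\hats(W)=\tils(\re\tr W)\,W .
\end{equation}

\paragraph{Trace and dense layers}
The final channels are mapped to
$\sum_\gamma(w_\gamma\re\tr W^\gamma+w'_\gamma\im\tr W^\gamma)+b$, with real
$w_\gamma,w'_\gamma,b$. This number equals
$\re\tr\sum_\gamma(w_\gamma-iw'_\gamma)W^\gamma+b$.

\subsection{The model class}

A \emph{block} is a GEBL layer followed by a GEAct layer. We write $\BLN^k(G)$
for the set of functions computed by $k\ge1$ blocks followed by the trace and
dense layers, and $\BLN(G)$ for the union over $k$. Since outputs are real, we
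consider real targets. A complex target is treated with one output for its real
part and one for its imaginary part.

Let $\Vc_k$ be the set of matrix-valued functions on $G$ which are complex
linear combinations of the channels of some network after $k$ blocks. Finitely
many networks of equal depth can be run side by side as one wider network, so
$\Vc_k$ is a vector space. Write $\Vc_k^2$ for the span of the pointwise
products $XY$ with $X,Y\in\Vc_k$. The definitions of the layers then read
\begin{gather}
\Vc_0=\spn_\Cb\{I,g,g^\dagger\},\qquad
\Vc_{k+1}=\spn_\Cb\{\hats(X):X\in\Vc_k^2\},\\
\BLN^k(G)=\{\re\tr X+b: X\in\Vc_k,\ b\in\Rb\}.
\end{gather}
In the main text of~\cite{huang}, the identity and the adjoints of all channels
are appended before every bilinear layer. By Lemma~\ref{lem:pass} below, this
gives the same spaces.

\section{Universality of the Model}
\label{sec:uat}

We start with the functions which the model can be expected to reach.

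\begin{definition}
A function $f:G\to\Rb$ is a \emph{class function} if $f(g)=f(h)$ whenever $g$
and $h$ are conjugate in $G$. It is \emph{spectral} if $f(g)=f(h)$ whenever $g$
and $h$ have the same eigenvalues, counted with multiplicity. The subspaces of
$L^2(G)$ represented by such functions are $\Lclass(G)$ and $\Lspec(G)$.
\end{definition}

Unitary matrices have the same eigenvalues exactly when they are conjugate in
$\Un(N)$. Hence the two notions coincide for $G=\Un(N)$. They also coincide for
$\mathrm{SU}(N)$, since a conjugating matrix can be rescaled to have
determinant one. Any other compact Lie group has a faithful representation in
which they coincide, see Appendix~\ref{app:groups}.

\begin{theorem}[Universal Approximation Theorem]
\label{thm:uat}
Let $\tils$ be bounded, non-decreasing and non-constant. Then the closure of
$\BLN(G)$ in $L^2(G)$ is $\Lspec(G)$. Moreover, every continuous spectral
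function is a uniform limit of elements of $\BLN(G)$.
\end{theorem}

With the preceding remarks, this gives the theorem of~\cite{huang}.

\begin{corollary}
For such $\tils$, the set $\BLN(G)$ is dense in $\Lclass(G)$ if and only if
$\Lspec(G)=\Lclass(G)$. This holds for $\Un(N)$ and $\mathrm{SU}(N)$, and for
every compact Lie group in a suitable faithful unitary representation.
\end{corollary}

The original proof also relies on $\Lspec(G)=\Lclass(G)$,
through~\cite[Theorem~2 and Corollary~3]{huang}. The rest of this section is
the complete proof of Theorem~\ref{thm:uat}. Note first that every output is
bounded and Borel measurable, because $\tils$ is. It is also spectral, because
the blocks commute with conjugation by any element of $\Un(N)$.

\subsection{Exact products and approximate minima}

\begin{lemma}
\label{lem:pass}
Each $\Vc_k$ contains $I$ and is closed under adjoints, and
$\Vc_k\subset\Vc_k^2\subset\Vc_{k+1}$.
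\end{lemma}

\begin{proof}
Suppose that $\Vc_k$ contains $I$ and is closed under adjoints, as is the case
for $k=0$. Then $\Vc_k^2$ contains $\Vc_k$ and is closed under adjoints. Fix
$t\in\Rb$ with $\tils(Nt)\ne0$. If $A\in\Vc_k^2$ satisfies $A^\dagger=-A$, then
$\re\tr A=0$, so
\begin{equation}
\label{eq:pass}
\hats(tI+A)-\hats(tI)=\tils(Nt)\,A ,
\end{equation}
and therefore $A\in\Vc_{k+1}$. Every $X\in\Vc_k^2$ is a complex linear
combination of two such elements, $X-X^\dagger$ and $i(X+X^\dagger)$. Thus
$\Vc_k^2\subset\Vc_{k+1}$. In particular $I\in\Vc_{k+1}$, and $\Vc_{k+1}$ is
closed under adjoints since $\hats(X)^\dagger=\hats(X^\dagger)$.
\end{proof}

It follows that $g^m\in\Vc_k$ for $0\le m\le 2^k$, and that the spaces
$\BLN^k(G)$ increase with $k$. Hence $\BLN(G)$ is a vector space which contains
the constants, $\re\tr g^m$ and $\im\tr g^m$. Let $\Lc$ be its closure in the
supremum norm among the bounded functions on $G$.

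\begin{lemma}
\label{lem:abs}
If $u=\re\tr X$ with $X\in\Vc_k^2$, then $|u|$ is a uniform limit of elements
of $\BLN^{k+1}(G)$. Consequently, $\Lc$ is closed under absolute values and
under finite maxima and minima.
\end{lemma}

\begin{proof}
Put $\Delta=\sup\tils-\inf\tils>0$ and $q(x)=(\tils(x)-\tils(-x))/\Delta$. The
function $q$ is odd and non-decreasing, and tends to $1$ at $+\infty$. For
$n\ge1$,
\begin{equation}
u\,q(nu)=\frac{1}{n\Delta}\re\tr\bigl(\hats(nX)+\hats(-nX)\bigr)
\in\BLN^{k+1}(G).
\end{equation}
Distinguishing the cases $|u|\le n^{-1/2}$ and $|u|>n^{-1/2}$, we find
\[
0\le|u|-u\,q(nu)=|u|\bigl(1-q(n|u|)\bigr)
\le n^{-1/2}+\|u\|_\infty\bigl(1-q(\sqrt n)\bigr)\longrightarrow0 .
\]
This proves the first claim. By Lemma~\ref{lem:pass}, it applies to every
$u\in\BLN(G)$. Taking uniform limits, $|u|\in\Lc$ for all $u\in\Lc$. Finally,
the maximum and minimum of $u$ and $v$ are $(u+v\pm|u-v|)/2$.
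\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:uat}]
Let $u_1,\dots,u_{2N}$ be the real and imaginary parts of
$\tr g,\dots,\tr g^N$, and set
\[
d(g,h)=\sum_{m=1}^{2N}|u_m(g)-u_m(h)| .
\]
This function is continuous, and $d(\cdot,h)\in\Lc$ for each $h$ by
Lemma~\ref{lem:abs}. By Newton's identities, the traces of the first $N$ powers
determine the characteristic polynomial. So $d(g,h)=0$ implies that $g$ and $h$
have the same eigenvalues.

Let $0<\epsilon<1$, and let $f$ be a spectral function whose restriction to a
non-empty compact set $K\subset G$ is continuous. On the compact set of pairs
in $K\times K$ with $|f(g)-f(h)|\ge\epsilon$, the function $d$ is positive and
hence bounded away from zero. As $f$ is bounded on $K$, there is $C>0$ with
\begin{equation}
\label{eq:modulus}
|f(g)-f(h)|\le\epsilon+C\,d(g,h)\qquad\text{for all }g,h\in K .
\end{equation}
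Cover $K$ by finitely many open sets $\{g:C\,d(g,h_j)<\epsilon\}$ with
$h_j\in K$, and define
\begin{equation}
\label{eq:cones}
F=\min_j\,\bigl(f(h_j)+C\,d(\cdot,h_j)\bigr).
\end{equation}
By Lemma~\ref{lem:abs}, $F\in\Lc$. At a point $g\in K$,
inequality~\eqref{eq:modulus} shows that every term of the minimum is at least
$f(g)-\epsilon$, and that a term with $C\,d(g,h_j)<\epsilon$ is at most
$f(g)+3\epsilon$. Thus $|F-f|\le3\epsilon$ on $K$. Taking $K=G$ proves the
claim about uniform limits.

Now let $f\in\Lspec(G)$. Its truncations are spectral and converge to it in
$L^2$, so we may assume $|f|\le M$. By Lusin's theorem, $f$ has a continuous
restriction to a compact set $K$ whose complement has measure less than
$\epsilon$. With $F$ as in~\eqref{eq:cones}, the function
$F'=\max(-M,\min(M,F))$ lies in $\Lc$ and satisfies
\[
\|F'-f\|_2^2\le9\epsilon^2+4M^2\epsilon .
\]
Since uniform convergence implies convergence in $L^2$, the function $f$ lies
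in the $L^2$-closure of $\BLN(G)$.

Conversely, an $L^2$-limit of outputs is the almost everywhere limit of a
subsequence. Outputs are spectral, so the pointwise limit of this subsequence,
set to zero where it does not exist in $\Rb$, is a spectral representative.
\end{proof}

\appendix

\section{The Hypotheses of the Theorem}
\label{app:groups}

\subsection{Two counterexamples}

\paragraph{Constant activation functions}
If $\tils$ is constant, all channels are polynomials in $g$ and $g^{-1}$. Every
output is then a linear combination of $1$ and the functions $\tr g^m$ with
$m\ne0$. On $\Un(2)$, subtract from $|\tr g|^2$ its mean. The result is a
non-zero class function which is orthogonal to $1$. It is also orthogonal to
each $\tr g^m$ with $m\neq0$, as the measure-preserving substitution
$g\mapsto e^{i\theta}g$ shows. So the outputs are not dense.

\paragraph{Unsuitable representations}
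In $\mathrm{SO}(2)\subset\Un(2)$, the rotations by $\theta$ and $-\theta$ have
the same eigenvalues. Every output is therefore even in $\theta$, and is
orthogonal to the class function $\sin\theta$.

\subsection{A suitable representation for every compact Lie group}

The second obstruction can always be removed by changing the representation.
This is a statement about groups alone, and is not needed for $\Un(N)$ or
$\mathrm{SU}(N)$.

\begin{proposition}
Every compact Lie group $G$ has a faithful finite-dimensional unitary
representation $\rho$ such that $\rho(g)$ and $\rho(h)$ have the same
eigenvalues, with multiplicity, only if $g$ and $h$ are conjugate in $G$.
\end{proposition}

\begin{proof}
We use two textbook consequences of the Peter--Weyl
theorem~\cite[Chapter~III]{btd}. First, the characters $\chi_\pi$ of the
finite-dimensional unitary representations separate conjugacy classes. Second,
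$G$ embeds in some $\Un(n)$, and each $\chi_\pi$ is then a polynomial in the
matrix entries and their complex conjugates.

By Hilbert's basis theorem, the ring of such polynomial functions on
$G\times G$ is Noetherian. The ideal generated by all differences
$\chi_\pi(g)-\chi_\pi(h)$ is therefore generated by finitely many of them, say
those of $\pi_0,\dots,\pi_r$. So the characters of $\pi_0,\dots,\pi_r$ already
separate conjugacy classes. (This known fact also follows from the finite
generation of the representation ring~\cite{segal}.)

Choose an integer $B>\max_j\dim\pi_j$, and let $\rho$ be the direct sum of
$B^j$ copies of $\pi_j$ for $j=0,\dots,r$. Written in base $B$, the
multiplicity of an eigenvalue in $\rho(g)$ has as its digits the multiplicities
in $\pi_0(g),\dots,\pi_r(g)$. Hence the eigenvalues of $\rho(g)$ determine each
$\chi_{\pi_j}(g)$, and with them the conjugacy class of $g$. In particular,
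$\rho(g)=I$ only for the identity element.
\end{proof}

\section{Further Consequences of the Lemmas}

Neither of the following results is used in the proof of
Theorem~\ref{thm:uat}.

\subsection{Logarithmic depth}

The construction in~\cite[Lemma~8]{huang} reaches functions of $2^k$ traces
with $k$ blocks. We recover this bound by a standard argument with exponentials
from the theory of ridge functions, cf.~\cite{pinkus}.

\begin{proposition}
Let $\tils$ be as in Theorem~\ref{thm:uat} and let $k\ge1$. Every continuous
function of $(\tr g,\dots,\tr g^{2^k})$ is a uniform limit of elements of
$\BLN^k(G)$. If $2^k\ge N$, then Theorem~\ref{thm:uat} holds with $\BLN^k(G)$
in place of $\BLN(G)$.
\end{proposition}

\begin{proof}
Let $E$ be the real span of $1$ and the real and imaginary parts of these
traces. Each element of $E$ is $\re\tr X$ for some $X\in\Vc_{k-1}^2$. By
Lemmas~\ref{lem:pass} and~\ref{lem:abs}, the uniform closure of $\BLN^k(G)$
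contains $1$, $u$ and $|u-t|$ for all $u\in E$ and $t\in\Rb$. It therefore
contains every continuous piecewise linear function of $u$, and hence $e^u$.
The span of the functions $e^u$ is an algebra which contains the constants and
separates the points of the compact set
$\{(\tr g,\dots,\tr g^{2^k}):g\in G\}$. The Stone--Weierstrass theorem gives
the first claim. The second follows because the approximants $F$ and $F'$ of
Section~\ref{sec:uat} are continuous functions of $\tr g,\dots,\tr g^N$.
\end{proof}

\subsection{The ReLU activation}

\begin{proposition}
The conclusions of Theorem~\ref{thm:uat} also hold for $\tils(x)=\max(x,0)$.
\end{proposition}

\begin{proof}
The outputs are continuous and spectral, and Lemma~\ref{lem:pass} only requires
that $\tils$ is not identically zero. For $u=\re\tr X$ with $X\in\Vc_k^2$, we
have $\hats(X+iI)-\hats(X)=i\,\tils(u)I$, so $\tils(u)\in\BLN^{k+1}(G)$. Hence
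$|u|=\tils(u)+\tils(-u)$ is itself in $\BLN^{k+1}(G)$. This gives
Lemma~\ref{lem:abs}, and the rest of the proof is unchanged.
\end{proof}

\end{document}
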